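\documentclass[12pt]{report}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand\labelenumi{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand\C{\mathbb C}
\newcommand\R{\mathbb R}
\newcommand\F{\mathbb F}
\newcommand\K{\mathbb K}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\T{\mathbb T}
\newcommand\M{\mathbb M}
\newcommand\E{\mathbb E}
\newcommand\Lt{{\mathfrak L_2}}
\newcommand\Gn[1]{\Vert #1\Vert^{\mathrm G}}
\newcommand\X{\mathbf X}
\newcommand\Y{\mathbf Y}
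\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\begin{document}
\title{The Grothendieck inequality along Kronecker powers: a limit law and sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent Let $U$ be a complex unitary $N\times N$ matrix which is not monomial. We prove that for every complex matrix $A$ the numbers $N^{-n}\Vert A\otimes U^{\otimes n}\Vert_{\infty,1}$ converge to the Hilbert space factorisation norm of $A:l_\infty\to l_1$. In particular, the limit does not depend on $U$. Over the real field the same holds for non-monomial orthogonal $U$, provided that some Kronecker power of $U$ maps a sign vector to a sign vector; every normalised Hadamard matrix has this property. The limit law extends to all operators between Banach spaces. Its source is the fact that, for such $U$ and up to unimodular factors, Parseval's identity is the only asymptotic constraint on the value distributions of $f$ and $U^{\otimes n}f$. It follows that the limiting ratio in the Grothendieck inequality for $A\otimes U^{\otimes n}$ is at most $\pi/2$ in the real case and $4/\pi$ in the complex case. The same numbers bound the upper limit of the ratios for the Kronecker powers of an arbitrary non-zero matrix, and they are best possible in both statements.

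\medskip
\noindent\textbf{Key words and phrases.} Grothendieck inequality, Kronecker power, quantum correlation, XOR game, Hadamard matrix, factorisation through Hilbert space, Mehler transform, Talbot effect.

\medskip
\noindent\textbf{MSC2020 subject classifications.} Primary 15A60, 46B28, 47B10; secondary 05B20, 60F05, 81P45.
\end{abstract}

\chapter{Introduction and motivation: the Grothendieck inequality under repetition}

\section{Historical perspective and main results}

Let $\F\in\{\R,\C\}$ and $0\neq A=(a_{ij})\in\M_{p,q}(\F)$. The Grothendieck inequality (\cite{G1953,LP1968}) compares the two norms
\[
\Vert A\Vert_{\infty,1}:=\max_{|s_i|,|t_j|\le1}\Big|\sum_{i,j}a_{ij}s_it_j\Big|
\quad\text{and}\quad
\Gn A:=\max_{\Vert u_i\Vert,\Vert v_j\Vert\le1}\Big|\sum_{i,j}a_{ij}\langle v_j,u_i\rangle\Big|,
\]
where $s_i,t_j\in\F$ and $u_i,v_j$ lie in a Hilbert space over $\F$. It states that the ratio
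\[
K(A):=\Gn A/\Vert A\Vert_{\infty,1}
\]
has a finite supremum $K_G^\F$. Neither value is known. One has $1.676<K_G^\R<1.78$ and $1.4<K_G^\C<1.405$; for the recent progress we refer to \cite{HJM2026a,HJM2026b,Pe2026,SLX2026}. The supremum over positive semidefinite matrices, the little Grothendieck constant, is known: $k_G^\R=\pi/2$ and $k_G^\C=4/\pi$ (cf.\ \cite{G1953,P2012}).

Our starting point is Chapter 3 of Oertel's monograph \cite{Oe2023}. Its Section 3.3 places the Hilbert space factorisation norm $\Vert\cdot\Vert_\Lt$ between the two sides of the Grothendieck inequality. Section 3.4 then studies Kronecker products of quantum correlation matrices and the norms $\Vert H_n\Vert_{\infty,1}$ of the Walsh-Hadamard transforms
\[
H_n:=H_1^{\otimes n},\qquad H_1:=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
We are going to show that these two topics are tied together by a limit law. The question behind it is what becomes of $K(A)$ if $A$ is multiplied by many Kronecker factors.

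In the real case this is a question on Bell inequalities. The norms $\Vert A\Vert_{\infty,1}$ and $\Gn A$ are the classical and the quantum bias of an XOR game, the Kronecker product is the sum modulo 2 of games, and $H_1$ is a multiple of the CHSH game. Cleve, Slofstra, Unger and Upadhyay proved that the quantum bias is multiplicative, whereas the classical one is not (\cite{CSUU2008}). Together with the Grothendieck inequality, this determines the classical bias of a product up to the factor $K_G^\R$.

The closest earlier result is due to Schmidt. He proved the Patterson-Wiedemann conjecture: there are sign vectors $s_n$ with $\Vert H_ns_n\Vert_\infty\to1$ (\cite{S2019}; see \cite{S2019b} for other finite fields). By Parseval's identity, $2^{-n}\Vert H_n\Vert_{\infty,1}\to1$ follows. The difficulty lies in odd $n$, and Schmidt overcomes it by evaluating Gauss sums. His result concerns scalar functions, and its proof uses that $H_n$ is the Fourier transform of a field. Below, $H_1$ is replaced by matrices which need not have any arithmetic structure, and an arbitrary operator is allowed as an additional factor.

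A matrix is \textit{monomial} if each row and each column contains exactly one non-zero entry. For $\F=\R$, ``unitary'' means orthogonal.

\begin{definition}\label{def:adm}
A unitary matrix $U\in\M_N(\F)$ is \textit{admissible} if it is not monomial and, in the case $\F=\R$, satisfies in addition
\begin{enumerate}
\item[(SP)] for some $\ell\in\N$, the matrix $U^{\otimes\ell}$ maps some vector with entries $\pm1$ to a vector with entries $\pm1$.
\end{enumerate}
\end{definition}

\begin{theorem}[\textbf{Limit law}]\label{thm:limit}
Let $U\in\M_N(\F)$ be unitary and let $T:E\to F$ be a bounded operator between Banach spaces over $\F$. Put $\Vert T\Vert_\Lt:=\infty$ if $T$ does not factor through a Hilbert space.
\begin{enumerate}
\item If $U$ is admissible, then
\[
\lim_{n\to\infty}N^{-n}\,\big\Vert U^{\otimes n}\otimes T:l_\infty^{N^n}(E)\to l_1^{N^n}(F)\big\Vert=\Vert T\Vert_\Lt .
\]
\item If $U$ is not monomial, then
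\[
\lim_{n\to\infty}\big\Vert U^{\otimes n}\otimes T:l_2^{N^n}(E)\to l_2^{N^n}(F)\big\Vert=\Vert T\Vert_\Lt .
\]
\end{enumerate}
\end{theorem}

For monomial $U$ both sequences are constant and equal to $\Vert T\Vert$. Over $\C$, the theorem therefore determines both limits for every unitary matrix. For a matrix $A\in\M_{p,q}(\F)$, the symbol $\Vert A\Vert_\Lt$ always refers to the operator $A:l_\infty^q\to l_1^p$.

\begin{theorem}[\textbf{Grothendieck ratios of Kronecker products}]\label{thm:ratio}
Let $A\ne0$ be a matrix over $\F$.
\begin{enumerate}
\item If $U$ is admissible, then
\[
\lim_{n\to\infty}K(A\otimes U^{\otimes n})=\inf_{B\ne0}K(A\otimes B)=\frac{\Gn A}{\Vert A\Vert_\Lt}\le k_G^\F,
\]
where $B$ runs through the matrices of all sizes.
\item $\limsup_{n\to\infty}K(A^{\otimes n})\le k_G^\F$. If $\F=\R$, then $K(A^{\otimes n})\le\pi/2$ for every even $n$.
\end{enumerate}
In none of these statements can $k_G^\F$ be replaced by a smaller number independent of $A$.
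\end{theorem}

Thus, no auxiliary game lowers the quantum advantage of $A$ further than the powers of a single admissible matrix do. The ratio $K(A)$ itself can exceed $k_G^\F$, since $K_G^\F>k_G^\F$.

Theorem \ref{thm:limit} follows from a statement on value distributions. For square integrable random vectors $\X,\Y$ in $\F^k$, let $d(\X,\Y)$ be the quadratic Wasserstein distance between the laws of $\zeta\X$ and $\zeta\Y$. Here $\zeta$ is an independent scalar, uniformly distributed on $\T_\F:=\{z\in\F:|z|=1\}$. Functions on $[N]^n$ are viewed as random vectors under the uniform measure.

\begin{theorem}[\textbf{Prescribed distributions}]\label{thm:distr}
Let $U\in\M_N(\F)$ be admissible. Let $\X,\Y$ be square integrable random vectors in $\F^k$ such that $\E[\X\X^\ast]=\E[\Y\Y^\ast]$. Then there are functions $f_n:[N]^n\to\F^k$ $(n\in\N)$ with
\[
d(f_n,\X)\to0\quad\text{and}\quad d(U^{\otimes n}f_n,\Y)\to0 .
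\]
\end{theorem}

The equality of the second moments is necessary, by Parseval's identity. The central step of the proof is Chapter \ref{chp:drift}. We perturb a unimodular vector by small phases. Along a Kronecker power the resulting errors add up in the mean square, whereas a small phase shift adds up linearly. On a suitable scale only the phase shift survives, and it reproduces the matrix $H_2$. An algebraic construction (Chapter \ref{chp:walsh}) leads from $H_2$ to all orthogonal matrices.

Part (ii) of Theorem \ref{thm:limit} belongs to the circle of Kwapie\'n's characterisation of Hilbert spaces by vector-valued Fourier transforms (\cite{Kw1972,PW1998}). The choice $U=H_1$ is the Walsh form of the factorisation question studied by Hinrichs in \cite{Hi2001}.

\section{Preliminaries, terminology and notation}

\textit{Operators and matrices} -- Inner products are linear in the first argument, and $[N]:=\{1,\dots,N\}$. The norm $\Vert T\Vert_\Lt$ is the infimum of $\Vert T_2\Vert\Vert T_1\Vert$ over all factorisations $T=T_2T_1$ through a Hilbert space. As in \cite{Oe2023}, $\mathcal Q_{p,q}(\F)$ is the set of quantum correlation matrices $(\langle v_j,u_i\rangle)_{i,j}$ with $\Vert u_i\Vert,\Vert v_j\Vert\le1$. These sets are compact and absolutely convex. They are stable under complex conjugation, entrywise products and Kronecker products. If $\mathcal H$ is an infinite-dimensional Hilbert space, then $\Gn A=\Vert A\otimes\mathrm{Id}:l_\infty^q(\mathcal H)\to l_1^p(\mathcal H)\Vert$.

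\textit{Results taken from the literature} -- Apart from the values of $k_G^\F$, we use the following facts.
\begin{enumerate}
\item[(F1)] (Lindenstrauss-Pe{\l}czy\'nski, Kwapie\'n; cf.\ \cite[Chapter 2]{P1986}.) $\Vert T\Vert_\Lt$ is the supremum of $(\sum_i\Vert\sum_jw_{ij}Tx_j\Vert^2)^{1/2}$ over all unitary matrices $(w_{ij})$ of all sizes and all $x_j\in E$ with $\sum_j\Vert x_j\Vert^2=1$.
\item[(F2)] (Idel-Wolf \cite{IW2015}, based on \cite{BEP2004,Ch2004}.) For every unitary $U\in\M_N(\C)$ there is $z\in\T_\C^N$ with $Uz\in\T_\C^N$.
\item[(F3)] (Cf.\ \cite{P2012}.) If $\Gn B\le1$, then $b_{ij}=\xi_ic_{ij}\eta_j$, where $\xi,\eta$ are Euclidean unit vectors and $(c_{ij})$ is a contraction between Euclidean spaces.
\item[(F4)] (The equalities of Grothendieck and Haagerup; cf.\ \cite{H1987} and \cite[Section 4.1]{Oe2023}.) There are $c_k\ge0$ with $\sum_{k\ge0}c_k=1$ and $c_0=1/k_G^\F$ such that the function $h(z):=\sum_{k\geq 0}c_kz|z|^{2k}$, applied entrywise, maps each quantum correlation matrix to an average of matrices $(s_it_j)$ with $s_i,t_j\in\T_\F$.
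\item[(F5)] (Cf.\ \cite[Theorem 6.9]{V2009}.) $d(\X_n,\X)\to0$ if and only if $\zeta\X_n\to\zeta\X$ in law and $\E\Vert\X_n\Vert_2^2\to\E\Vert\X\Vert_2^2$. In this case $\E\Phi(\X_n)\to\E\Phi(\X)$ for each continuous $\T_\F$-invariant function $\Phi$ of at most quadratic growth.
\end{enumerate}

\textit{Random vectors} -- We write $\X_n\to\X$ if $d(\X_n,\X)\to0$. Note that $d(\phi\X,\X)=0$ for every $\T_\F$-valued random variable $\phi$, and that $d(\X,\Y)\le(\E\Vert\X-\Y\Vert_2^2)^{1/2}$ if $\X$ and $\Y$ are defined on the same space. In a finite probability space all points are assumed to have positive mass.

\chapter{Value distributions along tensor powers}

\section{Attainable pairs and subordination}

A \textit{transform} is a linear contraction $S:L^2_\F(\Omega)\to L^2_\F(\Omega')$, where $\Omega,\Omega'$ are probability spaces. It acts on $\F^k$-valued functions componentwise, and $S^{\otimes n}$ is a transform from $\Omega^n$ to $(\Omega')^n$. A unitary matrix is a transform with respect to the uniform measures. The following definition resembles the profiles of Backhausz and Szegedy (\cite{BS2022}), except that input and output are recorded separately.

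\begin{definition}
Let $R$ and $S$ be transforms.
\begin{enumerate}
\item A pair $(\X,\Y)$ of random vectors in $\F^k$ is \textit{$S$-attainable} if for every $\varepsilon>0$ there are $n\in\N$ and $f\in L^2(\Omega^n)^k$ with $d(f,\X)<\varepsilon$ and $d(S^{\otimes n}f,\Y)<\varepsilon$.
\item $R$ is \textit{subordinate} to $S$, written $R\prec S$, if $(f,Rf)$ is $S$-attainable for all $k$ and all square integrable $\F^k$-valued $f$.
\item $S$ is \textit{universal} if, whenever $\X,\Y$ are square integrable with $\E[\X\X^\ast]=\E[\Y\Y^\ast]$, there are $f_n\in L^2(\Omega^n)^k$ $(n\in\N)$ with $f_n\to\X$ and $S^{\otimes n}f_n\to\Y$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:calculus}
Let $S$ be a transform.
\begin{enumerate}
\item Limits of $S$-attainable pairs are $S$-attainable. If $(\X,\Y)$ is $S$-attainable and $L$ is a matrix, so is $(L\X,L\Y)$. If $(\X_1,\Y_1)$ and $(\X_2,\Y_2)$ are $S$-attainable, so is $(\X_1\otimes\X_2,\Y_1\otimes\Y_2)$, with independent factors.
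\item To prove $R\prec S$, it suffices to consider those $f$ whose components belong to a given total subset of the domain of $R$.
\item The transforms which are subordinate to $S$ are stable under tensor products and strong limits.
\item If $R\prec S$, then each $R$-attainable pair is $S$-attainable. In particular, $\prec$ is transitive.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims of (i) follow from the triangle inequality and from $d(L\X,L\X')\le\Vert L\Vert\,d(\X,\X')$. For the third one, use $S^{\otimes(n_1+n_2)}(f_1\otimes f_2)=S^{\otimes n_1}f_1\otimes S^{\otimes n_2}f_2$ and (F5): the vector $\zeta(\X_1\otimes\X_2)$ has the law of $\zeta_1\X_1\otimes\zeta_2\X_2$, and second moments multiply. Passing to linear images and limits gives (ii). Elementary tensors are total, so (iii) follows from (i) and (ii). Finally, (iii) yields $R^{\otimes n}\prec S$ for all $n$, and (iv) follows by taking limits.
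\end{proof}

Multiplying a unitary matrix from the left or right by a monomial unitary matrix does not change the pairs which it attains. We call two such matrices \textit{equivalent}.

\chapter{From a Kronecker power to the Walsh-Hadamard transform}\label{chp:drift}

\section{Fourier multipliers on the circle}

Real transforms are extended to complex functions by linearity; they remain contractions. Let $m:\Z\to\T_\C$, where $m(-j)=\overline{m(j)}$ is required if $\F=\R$. We denote by $C_m$ the transform of $L^2_\F(\R/2\pi\Z)$ which multiplies $e^{ijs}$ by $m(j)$.

\begin{lemma}\label{lem:circle}
Let $S$ be a transform. Suppose that there are real functions $W_n,W_n'$ and $\T_\F$-valued functions $Z_n,Z_n'$ on $\Omega^n$ and $(\Omega')^n$, respectively, such that
\begin{enumerate}
\item $\E e^{ijW_n}\to0$ and $\E e^{ijW'_n}\to0$ for all $j\in\Z\setminus\{0\}$;
\item $\langle S^{\otimes n}(Z_ne^{ijW_n}),Z'_ne^{ijW_n'}\rangle\to m(j)$ for all $j\in\Z$.
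\end{enumerate}
Then $C_m\prec S$.
\end{lemma}
\begin{proof}
Both vectors in (ii) have norm at most 1, and $|m(j)|=1$. Hence
\[
\Vert S^{\otimes n}(Z_ne^{ijW_n})-m(j)Z_n'e^{ijW_n'}\Vert_2\to0 .
\]
Let $f$ be an $\F^k$-valued trigonometric polynomial and put $f_n:=Z_nf(W_n)$. By linearity, $S^{\otimes n}f_n-Z_n'(C_mf)(W_n')$ tends to $0$ in $L^2$. By (i), the laws of $W_n$ and $W'_n$ modulo $2\pi$ converge to the uniform law. Thus $f_n\to f$ and $S^{\otimes n}f_n\to C_mf$. Now apply Lemma \ref{lem:calculus}(ii).
\end{proof}

We will obtain the multipliers of the Airy equation and of the Schr\"odinger equation. At rational times these act as finite combinations of translations. This is the Talbot effect (cf.\ \cite{BK1996,Ol2010}), of which we need two instances.

\begin{lemma}[\textbf{Talbot effect}]\label{lem:talbot}
We have $H_2\prec C_m$ in each of the following cases:
\begin{enumerate}
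\item $m(j)=\exp(i\pi(j^3-j)/6)$;
\item $\F=\C$ and $m(j)=\exp(\pm i\pi j^2/2)$, with a fixed sign.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The integer $(j^3-j)/6$ is odd if and only if $j\equiv2\pmod4$. Therefore
\[
C_mf(s)=f(s)-\tfrac12\sum_{l=0}^3(-1)^lf(s+l\pi/2).
\]
On functions which are constant on the four quarter circles, $C_m$ acts as an orthogonal $4\times4$ matrix with entries $\pm\frac12$. Every such matrix is equivalent to $H_2$.

(ii) Here $m(j)=1$ for even $j$ and $m(j)=\pm i$ for odd $j$, so that $C_mf(s)=\frac{1\pm i}2f(s)+\frac{1\mp i}2f(s+\pi)$. On functions which are constant on the two half circles we obtain a unitary $2\times2$ matrix with entries of modulus $1/\sqrt2$. It is equivalent to $H_1$. Hence $H_1\prec C_m$, and Lemma \ref{lem:calculus}(iii) gives $H_2\prec C_m$.
\end{proof}

The next identity allows us to expand the inner products in Lemma \ref{lem:circle} while knowing $S$ on very few functions.

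\begin{lemma}\label{lem:overlap}
Let $S$ be a transform, $P':=SP$ and $\Vert P'\Vert_2=\Vert P\Vert_2$. Then, for all $f$ and $g$,
\[
\langle Sf,g\rangle=\langle f,P\rangle+\langle P',g\rangle-\Vert P\Vert_2^2+\langle S(f-P),g-P'\rangle .
\]
\end{lemma}
\begin{proof}
Since $I-S^\ast S\ge0$ and $\langle(I-S^\ast S)P,P\rangle=0$, we have $S^\ast P'=P$. Now expand the last term.
\end{proof}

\section{The real case: a cubic phase drift}

\begin{proposition}[\textbf{Cubic drift}]\label{prop:cubic}
Let $S$ be a transform over $\F\in\{\R,\C\}$ with $S1=1$. Suppose that there are real centred functions $v,v'\in L^4$ such that
\[
Sv=v',\qquad\E v^2=\E(v')^2=1,\qquad\Delta:=\E v^3-\E(v')^3\ne0 .
\]
Then $H_2\prec S$.
\end{proposition}
\begin{proof}
For real $t$, apply Lemma \ref{lem:overlap} with $f:=e^{itv}$, $g:=e^{itv'}$, $P:=1+itv$ and $P'=1+itv'$. Both $f-P$ and $g-P'$ have norm $O(t^2)$. Moreover, $e^{is}(1-is)=1+s^2/2+is^3/3+O(s^4)$, uniformly in $s\in\R$. Consequently,
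\begin{align*}
\langle Se^{itv},e^{itv'}\rangle
&=\Big(1+\frac{t^2}2+\frac{it^3}3\E v^3\Big)+\Big(1+\frac{t^2}2-\frac{it^3}3\E(v')^3\Big)-(1+t^2)+O(t^4)\\
&=1+\frac{i\Delta}3\,t^3+O(t^4).
\end{align*}
Let $t_n$ be the real number with $n\Delta t_n^3=\pi/2$. Put $Z_n:=1$, $Z_n':=1$ and
\[
W_n(x):=t_n\sum_{l=1}^nv(x_l),\qquad W_n'(y):=\frac\pi6+t_n\sum_{l=1}^nv'(y_l).
\]
Since $nt_n^4\to0$, we obtain for each $j\in\Z$
\[
\langle S^{\otimes n}e^{ijW_n},e^{ijW_n'}\rangle=e^{-i\pi j/6}\Big(1+\frac{i\pi j^3}{6n}+O(t_n^4)\Big)^n\longrightarrow e^{i\pi(j^3-j)/6}.
\]
Since $nt_n^2\to\infty$, we have $|\E e^{ijW_n}|=(1-j^2t_n^2/2+o(t_n^2))^n\to0$ for $j\ne0$, and likewise for $W_n'$. Lemmas \ref{lem:circle} and \ref{lem:talbot}(i) finish the proof.
\end{proof}

\begin{corollary}\label{cor:real}
Let $S:L^2_\F(\Omega)\to L^2_\F(\Omega')$ be a bijective isometry, where $\Omega,\Omega'$ are finite. Suppose that $S1=1$, and that the matrix of $S$ is real and not monomial. Then $H_2\prec S$.
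\end{corollary}
\begin{proof}
Assume that Proposition \ref{prop:cubic} does not apply. Then $\E(Sv)^3=\E v^3$ for all real centred $v$. Since $S$ fixes the constants and preserves first and second moments, this holds for all real $v$. Polarisation gives
\[
\E[Su\cdot Sv\cdot Sw]=\E[uvw]=\E[S(uv)\cdot Sw]
\]
for all real $u,v,w$. As $S$ is onto, $S(uv)=Su\cdot Sv$. So $S$ maps the indicators of the points of $\Omega$ to non-zero indicators of disjoint sets. Since $|\Omega|=|\Omega'|$, it is a permutation matrix, a contradiction.
\end{proof}

\section{The complex case: Mehler transforms and a quartic phase drift}

In this section $\F=\C$. A complex isometry need not map any non-constant real function to a real function, so Proposition \ref{prop:cubic} is not sufficient. We first pass to Gaussian space, by a central limit argument of the kind used by Beckner in \cite{B1975}.

Let $\gamma_k$ be the standard Gaussian measure on $\R^k$. For $\theta\in\R$, the \textit{Mehler transform} $M_\theta$ is the unitary operator on $L^2(\gamma_1)$ which multiplies the Hermite polynomial of degree $k$ by $e^{ik\theta}$. The functions $\mathcal E_t(x):=\exp(tx-t^2/2)$, $t\in\C$, are total in $L^2(\gamma_1)$ and satisfy $M_\theta\mathcal E_t=\mathcal E_{e^{i\theta}t}$.

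\begin{lemma}\label{lem:mehler}
Let $S:L^2_\C(\Omega)\to L^2_\C(\Omega')$ be a bijective isometry, where $\Omega,\Omega'$ are finite. Suppose that $S1=1$ and that the matrix of $S$ is not real. Then there is $\theta\in\R\setminus\pi\Z$ such that $M_{k\theta}\prec S$ for all $k\in\Z$.
\end{lemma}
\begin{proof}
Let $\overline S$ be the entrywise conjugate of $S$. The unitary operator $R:=\overline S^{\,-1}S$ satisfies $R\ne I$, $R1=1$ and $\overline R=R^{-1}$. The last identity shows that its eigenspaces are stable under conjugation. Hence there is a real unit vector $v$ with $Rv=e^{2i\theta}v$, where $\theta\notin\pi\Z$; it is orthogonal to $1$. From $Sv=e^{2i\theta}\overline{Sv}$ we see that $v':=e^{-i\theta}Sv$ is real. It is a centred unit vector as well.

For $t\in\C$ put $e_{n,t}(x):=\prod_{l=1}^n(1+tv(x_l)/\sqrt n)$, and define $e'_{n,t}$ in the same way with $v'$. Then $S^{\otimes n}e_{n,t}=e'_{n,e^{i\theta}t}$. Since $v$ is bounded,
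\[
e_{n,t}(x)=\exp\Big(\frac t{\sqrt n}\sum_lv(x_l)-\frac{t^2}{2n}\sum_lv(x_l)^2+O(n^{-1/2})\Big).
\]
By the central limit theorem and the law of large numbers, any finite family of the $e_{n,t}$ converges jointly in law to the corresponding family of the $\mathcal E_t$. Furthermore, $\E|e_{n,t}|^2=(1+|t|^2/n)^n\to e^{|t|^2}=\E|\mathcal E_t|^2$. The same holds for $e'_{n,t}$. By (F5) and Lemma \ref{lem:calculus}(ii), $M_\theta\prec S$.

The same argument, applied to $S^{\otimes k}$, $v^{\otimes k}$ and $(v')^{\otimes k}$, gives $M_{k\theta}\prec S$ for $k\ge1$. Modulo $2\pi$, every integer multiple of $\theta$ is a limit of positive multiples of $\theta$. Since $\alpha\mapsto M_\alpha$ is strongly continuous, Lemma \ref{lem:calculus}(iii) covers the remaining $k$.
\end{proof}

\begin{proposition}[\textbf{Quartic drift}]\label{prop:quartic}
Let $\theta\in\R\setminus\frac\pi4\Z$ and $S:=M_\theta\otimes M_\theta\otimes M_{-2\theta}$. Then $H_2\prec S$.
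\end{proposition}
\begin{proof}
\textit{Step 1: a curve of unimodular functions with almost unimodular images.} Put $(\theta_1,\theta_2,\theta_3):=(\theta,\theta,-2\theta)$ and $v(x):=x_1x_2x_3$, so that $Sv=v$. For $I\subseteq[3]$ let
\[
q_I(x):=\prod_{l\in I}(x_l^2-1),\qquad\theta_I:=\sum_{l\in I}\theta_l\in\{0,\pm\theta,\pm2\theta\}.
\]
The $q_I$ are orthogonal in $L^2(\gamma_3)$, and we have $\Vert q_I\Vert_2^2=2^{|I|}$, $v^2=\sum_Iq_I$ and $Sq_I=e^{2i\theta_I}q_I$. By assumption $\cos\theta_I\ne0$. Hence
\[
a:=\tfrac12\sum_I\tan(\theta_I)\,q_I
\]
is a real centred polynomial. From $e^{2i\alpha}(i\tan\alpha-1)=-i\tan\alpha-1$ we obtain
\begin{equation}\label{eq:second}
S(ia-v^2/2)=-ia-v^2/2 .
\end{equation}
Adding the contributions of the sets with one and with two elements, we find
\begin{equation}\label{eq:kappa}
\kappa:=\E[v^2a]=(2\tan\theta-\tan2\theta)+2(\tan2\theta-2\tan\theta)=\tan2\theta\,\tan^2\theta\ne0 .
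\end{equation}
The curves $f_t:=e^{i(tv+t^2a)}$ and $g_t:=e^{i(tv-t^2a)}$ are of class $C^\infty$ from $\R$ to $L^2(\gamma_3)$, because $v$ and $a$ are polynomials. In $L^2(\gamma_3)$,
\[
f_t=P_t+t^3\Big(-va-\frac{iv^3}6\Big)+t^4\Big(\frac{v^4}{24}-\frac{a^2}2-\frac{iv^2a}2\Big)+O(t^5),
\]
where $P_t:=1+itv+t^2(ia-v^2/2)$. Replacing $a$ by $-a$ gives the expansion of $g_t$. By \eqref{eq:second}, its part of degree at most 2 is $P_t':=SP_t$. In particular, $\Vert Sf_t-g_t\Vert_2=O(t^3)$.

\textit{Step 2: the overlap.} Put $\omega(t):=\langle Sf_t,g_t\rangle$. Then
\begin{equation}\label{eq:modulus}
1\ge|\omega(t)|\ge\Re\omega(t)=1-\tfrac12\Vert Sf_t-g_t\Vert_2^2=1-O(t^6).
\end{equation}
The two expansions give
\[
\Im\langle f_t,P_t\rangle=-\frac{t^3}6\E v^3+\frac{\kappa}2t^4+O(t^5),\qquad
\Im\langle P_t',g_t\rangle=\frac{t^3}6\E v^3+\frac{\kappa}2t^4+O(t^5).
\]
By Lemma \ref{lem:overlap}, $\Im\omega(t)=\kappa t^4+O(t^5)$. So the function $\sigma:=\arg\omega$, which is smooth near $0$, satisfies $\sigma(t)=\kappa t^4+O(t^5)$. Consequently,
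\begin{equation}\label{eq:sigma}
\sigma''(t)=12\kappa t^2+O(t^3).
\end{equation}

\textit{Step 3: the choice of scales.} In view of \eqref{eq:kappa} we may fix $c>0$ with $6|\kappa|c^2=\pi/2$. Put
\[
\varepsilon:=n^{-1/5},\qquad\eta:=c\,n^{-3/10},\qquad t_j:=\varepsilon+j\eta\quad(j\in\Z).
\]
Then $\eta/\varepsilon\to0$, $n\varepsilon^6\to0$, $n\eta^4\to0$, $n\eta^2\to\infty$ and $n\eta^2\varepsilon^2=c^2$. Fix $j$. By \eqref{eq:modulus}, $|\omega(t_j)|^n\to1$. By \eqref{eq:sigma} and Taylor's formula at the point $\varepsilon$,
\begin{equation}\label{eq:phase}
n\sigma(t_j)=n\sigma(\varepsilon)+jn\eta\,\sigma'(\varepsilon)+6\kappa c^2j^2+o(1).
\end{equation}
On $(\R^3)^n$, let $\mathsf V$ and $\mathsf A$ be the sums of the $n$ independent copies of $v$ and $a$, respectively. Define
\begin{align*}
Z_n&:=e^{i(\varepsilon\mathsf V+\varepsilon^2\mathsf A)},&W_n&:=\eta(\mathsf V+2\varepsilon\mathsf A),\\
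Z_n'&:=e^{i(\varepsilon\mathsf V-\varepsilon^2\mathsf A+n\sigma(\varepsilon))},&W_n'&:=\eta(\mathsf V-2\varepsilon\mathsf A)+n\eta\,\sigma'(\varepsilon).
\end{align*}
Then
\[
Z_ne^{ijW_n}=f_{t_j}^{\otimes n}\,e^{-ij^2\eta^2\mathsf A},\qquad
Z_n'e^{ijW_n'}=g_{t_j}^{\otimes n}\,e^{ij^2\eta^2\mathsf A}\,e^{i(n\sigma(\varepsilon)+jn\eta\sigma'(\varepsilon))}.
\]
Since $a$ is centred, $\Vert\eta^2\mathsf A\Vert_2^2=n\eta^4\,\E a^2\to0$. Together with \eqref{eq:phase} this yields
\[
\langle S^{\otimes n}(Z_ne^{ijW_n}),Z_n'e^{ijW_n'}\rangle=\omega(t_j)^n\,e^{-i(n\sigma(\varepsilon)+jn\eta\sigma'(\varepsilon))}+o(1)\longrightarrow e^{\pm i\pi j^2/2},
\]
where the sign is that of $\kappa$. For $j\ne0$, both $|\E e^{ijW_n}|$ and $|\E e^{ijW_n'}|$ are of the form $(1-j^2\eta^2/2+o(\eta^2))^n$ and tend to $0$. Lemmas \ref{lem:circle} and \ref{lem:talbot}(ii) finish the proof.
\end{proof}

We can now treat both fields at once.

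\begin{theorem}\label{thm:reduction}
Let $\Omega,\Omega'$ be finite probability spaces and let $S:L^2_\F(\Omega)\to L^2_\F(\Omega')$ be a bijective isometry with $S1=1$ whose matrix is not monomial. Then $H_2\prec S$.
\end{theorem}
\begin{proof}
By Corollary \ref{cor:real} we may assume that the matrix is not real. Choose $\theta$ as in Lemma \ref{lem:mehler}. If $\theta\notin\frac\pi4\Z$, then
\[
H_2\prec M_\theta\otimes M_\theta\otimes M_{-2\theta}\prec S,
\]
by Proposition \ref{prop:quartic} and Lemma \ref{lem:calculus}. Otherwise $e^{2ik\theta}=-1$ for $k=1$ or $k=2$. Then $M_{k\theta}$ maps $v(x):=(x^2-1)/\sqrt2$ to $-v$, and $\E v^3=2\sqrt2\ne0$. Proposition \ref{prop:cubic} gives $H_2\prec M_{k\theta}\prec S$.
\end{proof}

\chapter{From the Walsh-Hadamard transform to arbitrary distributions}\label{chp:walsh}

\section{Codings and convolutions}

In this section $\F=\R$. A \textit{binary space} is a non-zero finite vector space $V$ over $\mathrm{GF}(2)$ with a non-degenerate symmetric bilinear form $x\cdot y$. Its Fourier transform
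\[
\mathcal F_Vf(\xi):=|V|^{-1/2}\sum_{x\in V}(-1)^{x\cdot\xi}f(x)
\]
is an orthogonal involution. It is equivalent to $H_{\dim V}$, as one sees by using a basis and its dual basis. Let $\mathcal D_V$ be the group of diagonal matrices on $\R^V$ with diagonal entries $\pm1$.

\begin{definition}
Let $\Gamma$ be a binary space. A \textit{coding} of $\Gamma$ is a triple $(V,c,c')$. Here $V$ is a binary space, and $c:V_0\to\Gamma$ and $c':V_0'\to\Gamma$ are maps on non-empty subsets of $V$, all of whose fibres have one and the same cardinality. Its \textit{density} is $|V_0|/|V|$. For $\phi:V_0\to\{-1,1\}$ and $f\in\R^\Gamma$, let $J_{c,\phi}f$ be the function $\phi\cdot(f\circ c)$, extended by $0$ to $V$. The coding \textit{realises} an orthogonal matrix $W$ on $\R^\Gamma$ if
\[
\mathcal F_VJ_{c,\phi}=J_{c',\phi'}W
\]
for some sign functions $\phi$ and $\phi'$.
\end{definition}

It will be essential that only the signs $\phi,\phi'$ depend on $W$.

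\begin{lemma}\label{lem:convolution}
Every binary space $\Gamma$ has codings of density arbitrarily close to $1$, each of which realises all matrices $\mathcal F_\Gamma D\mathcal F_\Gamma$, $D\in\mathcal D_\Gamma$.
\end{lemma}
\begin{proof}
Let $\K_0$ be the field with $|\Gamma|$ elements and let $\iota:\Gamma\to\K_0$ be an additive bijection. Let $\K=\K_0(\alpha)$ be a finite extension of degree at least $|\Gamma|$. Put $\psi(x):=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}:\K\to\mathrm{GF}(2)$ is the trace, and equip $V:=\K^4$ with the form $\operatorname{Tr}\sum_{l=0}^3z_l\xi_l$. On $V_0:=\{z:z_0\ne0\}$ and $V_0':=\{\xi:\xi_3\ne0\}$ we use the coordinates $w_l:=z_l/z_0$ and $y_l:=\xi_l/\xi_3$.

For $\tau\in\K\setminus\{0\}$ and $a\in\K$ consider the functions
\begin{align*}
g_{\tau,a}(z)&:=\psi\big(\tau(w_3+w_1w_2)+aw_1+w_2\big)\quad\text{on }V_0,\\
g'_{\tau,a}(\xi)&:=\psi\big(\tau(y_0+y_1y_2)+y_1+ay_2\big)\quad\text{on }V_0',
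\end{align*}
extended by $0$. We claim that
\begin{equation}\label{eq:gauss}
\mathcal F_Vg_{\tau,a}=\psi(a/\tau)\,g'_{\tau,a}.
\end{equation}
Indeed, write $z=z_0(1,w_1,w_2,w_3)$ in the Fourier sum. The sum over $w_3$ vanishes unless $z_0\xi_3=\tau$. So the left side is $0$ if $\xi_3=0$. Otherwise it equals
\[
|\K|^{-1}\sum_{w_1,w_2}\psi\big(\tau y_0+w_1(\tau w_2+a+\tau y_1)+w_2(1+\tau y_2)\big).
\]
The sum over $w_1$ forces $w_2=y_1+a/\tau$, and \eqref{eq:gauss} follows.

Put $\tau_t:=\alpha+\iota(t)\neq 0$ for $t\in\Gamma$. The elements $1/\tau_t$ are linearly independent over $\mathrm{GF}(2)$. For, if $\sum_tk_t/\tau_t=0$, then $\alpha$ is a root of the polynomial $\sum_tk_t\prod_{s\ne t}(X+\iota(s))\in\K_0[X]$, whose degree is less than $|\Gamma|$. So this polynomial is zero, and its value at $\iota(t)$ shows that $k_t=0$. Since the trace form is non-degenerate, for any $D\in\mathcal D_\Gamma$ there is consequently an $a\in\K$ with $\psi(a/\tau_t)=D_{tt}$ for all $t$.

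Let $\chi_t(x):=(-1)^{t\cdot x}$. Define $c$ and $c'$, independently of $D$, by
\[
\chi_t(c(z))=\psi\big(\iota(t)(w_3+w_1w_2)\big),\qquad\chi_t(c'(\xi))=\psi\big(\iota(t)(y_0+y_1y_2)\big)\qquad(t\in\Gamma).
\]
Each of these maps is the composition of a uniformly distributed $\K$-valued map with the adjoint of $\iota:\Gamma\to\K$, which is onto. So $(V,c,c')$ is a coding of density $1-1/|\K|$. With $\phi:=g_{\alpha,a}$ and $\phi':=g'_{\alpha,a}$, equality \eqref{eq:gauss} for $\tau=\tau_t$ reads
\[
\mathcal F_VJ_{c,\phi}\chi_t=D_{tt}\,J_{c',\phi'}\chi_t=J_{c',\phi'}\mathcal F_\Gamma D\mathcal F_\Gamma\chi_t .
\]
The $\chi_t$ form a basis of $\R^\Gamma$, and $|\K|$ can be taken arbitrarily large.
\end{proof}

\begin{lemma}[\textbf{Doubling}]\label{lem:doubling}
Suppose that a coding of $\Gamma$ of density $\delta$ realises all matrices of a set $\mathcal W$. Then there are codings of density arbitrarily close to $\delta$, each of which realises all matrices $W_2^\top DW_1$ with $W_1,W_2\in\mathcal W$ and $D\in\mathcal D_\Gamma$.
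\end{lemma}
\begin{proof}
Let $(V,c,c')$ be the given coding and $\mathcal F_VJ_{c,\phi_l}=J_{c',\phi_l'}W_l$ for $l=1,2$. Choose $\widetilde D\in\mathcal D_V$ with $\widetilde D_{\xi\xi}=\phi_1'(\xi)\phi_2'(\xi)D_{c'(\xi)c'(\xi)}$ for $\xi\in V_0'$. Then $\widetilde DJ_{c',\phi_1'}=J_{c',\phi_2'}D$. Since $\mathcal F_V$ is an involution, $\mathcal F_VJ_{c',\phi_2'}=J_{c,\phi_2}W_2^\top$. Hence
\[
\mathcal F_V\widetilde D\mathcal F_V\,J_{c,\phi_1}=\mathcal F_VJ_{c',\phi_2'}DW_1=J_{c,\phi_2}W_2^\top DW_1 .
\]
Now apply Lemma \ref{lem:convolution} to the binary space $V$. It provides a coding $(\widetilde V,b,b')$ of $V$, not depending on $\widetilde D$, and signs $\beta,\beta'$ with $\mathcal F_{\widetilde V}J_{b,\beta}=J_{b',\beta'}\mathcal F_V\widetilde D\mathcal F_V$. Thus
\[
\mathcal F_{\widetilde V}\,J_{b,\beta}J_{c,\phi_1}=J_{b',\beta'}J_{c,\phi_2}\,W_2^\top DW_1 .
\]
Since $J_{b,\beta}J_{c,\phi}=J_{c\circ b,\,\beta\cdot(\phi\circ b)}$, the coding $(\widetilde V,c\circ b,c\circ b')$ realises $W_2^\top DW_1$. Its density is the product of the two densities.
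\end{proof}

The density argument in the next proof is the one familiar from universal sets of quantum gates (cf.\ \cite{Sh2003}).

\begin{proposition}\label{prop:orthogonal}
If $r\ge3$ and $W\in O(2^r)$, then $W\prec H_2$.
\end{proposition}
\begin{proof}
Let $\Gamma:=\mathrm{GF}(2)^r$ and $\mathcal W_0:=\mathcal F_\Gamma\mathcal D_\Gamma\mathcal F_\Gamma$. Define recursively
\[
\mathcal W_{l+1}:=\{W_2^\top DW_1:W_1,W_2\in\mathcal W_l,\ D\in\mathcal D_\Gamma\}.
\]
These sets increase, and their union $\mathcal G$ is a group containing $\mathcal D_\Gamma$. By the two lemmas, each $W\in\mathcal G$ is realised by codings $(V,c,c')$ whose density $\delta$ is arbitrarily close to $1$. In these codings $\dim V$ is even, so $\mathcal F_V$ is equivalent to a Kronecker power of $H_2$. For $f:\Gamma\to\R^k$, the law of $\zeta J_{c,\phi}f$ is the mixture of the law of $\zeta f$ and of the point mass at $0$, with weights $\delta$ and $1-\delta$. The same relation holds between $\mathcal F_VJ_{c,\phi}f=J_{c',\phi'}Wf$ and $Wf$. Hence $W\prec H_2$ for all $W\in\mathcal G$.

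By Lemma \ref{lem:calculus}(iii), it remains to show that $\mathcal G$ is dense in $O(2^r)$. The group contains the reflections along the basis vectors $e_x$ and along $u:=2^{-r/2}\sum_xe_x$. The product of the reflections along $e_x$ and $u$ is a plane rotation by an angle $\vartheta$ with $2\cos\vartheta=2^{2-r}-2$. This rational number is not an algebraic integer, so the rotation has infinite order. The Lie algebra of $\overline{\mathcal G}$ therefore contains $e_xu^\top-ue_x^\top$. Conjugating with the reflection along $e_y$, $y\ne x$, and subtracting, we see that it contains $e_xe_y^\top-e_ye_x^\top$. Thus $\overline{\mathcal G}$ contains $SO(2^r)$ and a reflection.
\end{proof}

\section{Universality of Kronecker powers}

\begin{proposition}\label{prop:universal}
Let $S$ be a transform over $\F\in\{\R,\C\}$ with $S1=1$ and $H_2\prec S$. Then $S$ is universal.
\end{proposition}
\begin{proof}
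Let $\E[\X\X^\ast]=\E[\Y\Y^\ast]=:\Sigma$. We first show that $(\X,\Y)$ is $H_2$-attainable.

Let $\F=\R$. Both vectors lie almost surely in the range of $\Sigma$, so by Lemma \ref{lem:calculus}(i) we may assume $\Sigma=I_k$. Sampling and the law of large numbers provide $f_r,g_r:[2^r]\to\R^k$ with $f_r\to\X$ and $g_r\to\Y$. Their second moment matrices tend to $I_k$. After multiplication by the inverse square roots of these matrices, the components of $f_r$ are orthonormal, and so are those of $g_r$. Then $g_r=Wf_r$ for some $W\in O(2^r)$, and Proposition \ref{prop:orthogonal} applies.

Let $\F=\C$. Since $\E\zeta^2=0$, the vectors $\zeta\X$ and $\zeta\Y$ have the same second moment matrix as random vectors in $\R^{2k}$. As $H_2$ is real, the claim follows from the real case.

By Lemma \ref{lem:calculus}(iv), $(\X,\Y)$ is $S$-attainable. Since $S^{\otimes(n+1)}(f\otimes1)=S^{\otimes n}f\otimes1$, an accuracy which is achieved for one $n$ is achieved for all larger $n$.
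\end{proof}

Together with Theorem \ref{thm:reduction}, this gives

\begin{theorem}\label{thm:universal}
Let $\Omega,\Omega'$ be finite probability spaces and let $S:L^2_\F(\Omega)\to L^2_\F(\Omega')$ be a bijective isometry with $S1=1$ whose matrix is not monomial. Then $S$ is universal.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:distr}]
There are $\ell\in\N$ and vectors $z,z'$ with entries in $\T_\F$ such that $U^{\otimes\ell}z=z'$. For $\F=\R$ this is (SP), and for $\F=\C$ it is (F2) with $\ell=1$. The transform $f\mapsto\overline{z'}\cdot U^{\otimes\ell}(zf)$ satisfies the assumptions of Theorem \ref{thm:universal}. Since $d$ ignores unimodular factors, $U^{\otimes\ell}$ is universal.

It remains to treat $n=r+\ell\nu$, where $0<r<\ell$ is fixed and $\nu\to\infty$. Let $\widetilde\X=(\X_x)_{x\in[N]^r}$ and $\widetilde\Y=(\Y_y)_{y\in[N]^r}$ consist of independent copies of $\zeta\X$ and $\zeta\Y$, respectively. Put $L:=U^{\otimes r}\otimes I_k$. Both $\widetilde\X$ and $L^{-1}\widetilde\Y$ have the second moment matrix $I\otimes\E[\X\X^\ast]$. So there are functions $g_\nu=(g_{\nu,x})_x$ on $[N]^{\ell\nu}$ with
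\[
g_\nu\to\widetilde\X\quad\text{and}\quad L\,U^{\otimes\ell\nu}g_\nu\to\widetilde\Y .
\]
Define $f_n(x,\cdot):=g_{\nu,x}$. Then $(U^{\otimes n}f_n)(y,\cdot)$ is the block of $L\,U^{\otimes\ell\nu}g_\nu$ with index $y$. The law of $f_n$ is the average of the laws of its $N^r$ blocks, and likewise for $U^{\otimes n}f_n$. Hence $f_n\to\X$ and $U^{\otimes n}f_n\to\Y$.
\end{proof}

\chapter{The limit law and the little Grothendieck constants}

\section{Factorisation through Hilbert space as a limit}

\begin{proposition}\label{prop:norm}
Let $S$ be a universal transform between finite probability spaces and let $T:E\to F$ be a bounded operator. Then
\[
\lim_{n\to\infty}\Vert S^{\otimes n}\otimes T:L_\infty(E)\to L_1(F)\Vert=\lim_{n\to\infty}\Vert S^{\otimes n}\otimes T:L_2(E)\to L_2(F)\Vert=\Vert T\Vert_\Lt .
\]
\end{proposition}
\begin{proof}
For each $n$ the first norm is at most the second one. The second one is at most $\Vert T\Vert_\Lt$, because $S^{\otimes n}$ is a contraction on Hilbert space valued $L_2$. So we only need a lower bound for the first norm.

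Let $x_1,\dots,x_r\in E$ satisfy $\sum_j\Vert x_j\Vert^2=1$, let $(w_{ij})$ be unitary, and put $y_i:=\sum_jw_{ij}x_j$. Identify the span $E_0$ of the $x_j$ with $\F^k$. Fix numbers $p_i>0$ with sum $1$. Let $\X$ take the value $x_j/\Vert x_j\Vert$ with probability $\Vert x_j\Vert^2$, for $x_j\ne0$. Let $\Y$ take the value $y_i/\sqrt{p_i}$ with probability $p_i$. Then $\Vert\X\Vert_E=1$ and
\[
\E[\X\X^\ast]=\sum_jx_jx_j^\ast=\sum_iy_iy_i^\ast=\E[\Y\Y^\ast].
\]
Choose $E_0$-valued $f_n$ with $f_n\to\X$ and $S^{\otimes n}f_n\to\Y$, and put $\widetilde f_n:=f_n/\max\{1,\Vert f_n\Vert_E\}$. By (F5),
\[
\E\Vert f_n-\widetilde f_n\Vert_E^2=\E(\Vert f_n\Vert_E-1)_+^2\to0 .
\]
The norm of $E_0$ is equivalent to a Euclidean one, so $S^{\otimes n}(f_n-\widetilde f_n)\to0$ in $L_2(E_0)$. Using (F5) again, we obtain
\[
\E\Vert TS^{\otimes n}\widetilde f_n\Vert\longrightarrow\E\Vert T\Y\Vert=\sum_i\sqrt{p_i}\,\Vert Ty_i\Vert .
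\]
Each $\widetilde f_n$ lies in the unit ball of $L_\infty(E)$. The supremum of the right side over $(p_i)$ is $(\sum_i\Vert Ty_i\Vert^2)^{1/2}$. The claim now follows from (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) By Theorem \ref{thm:distr}, $U$ is universal with respect to the uniform measures. Proposition \ref{prop:norm} applies; the factor $N^{-n}$ is the normalisation of the $L_1$-norm.

(ii) Choose a unit vector $z\in\F^N$ such that neither $z$ nor $z':=Uz$ has a zero entry. This only excludes finitely many hyperplanes. Equip $[N]$ with the probability measures $\mu:=(|z_x|^2)_x$ and $\mu':=(|z_y'|^2)_y$. Then $Sf:=U(zf)/z'$ defines a bijective isometry $L^2(\mu)\to L^2(\mu')$, which is universal by Theorem \ref{thm:universal}. Multiplication by $z^{\otimes n}$ and $(z')^{\otimes n}$ identifies $S^{\otimes n}\otimes T:L_2(E)\to L_2(F)$ isometrically with $U^{\otimes n}\otimes T:l_2^{N^n}(E)\to l_2^{N^n}(F)$. Now apply Proposition \ref{prop:norm}.
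\end{proof}

\begin{corollary}[\textbf{Kronecker powers of Hadamard matrices}]\label{cor:hadamard}
Let $H$ be a real Hadamard matrix of order $N\ge2$. Then $H/\sqrt N$ is admissible over $\R$, and
\[
\max_{s,t\in\{-1,1\}^{N^n}}s^\top H^{\otimes n}t=(1-o(1))\,N^{3n/2}\qquad(n\to\infty).
\]
\end{corollary}
\begin{proof}
Put $U:=H/\sqrt N$. On $N\times N$ matrices, $U\otimes U$ acts by $X\mapsto UXU^\top$, and it fixes the sign matrix $H^\top$. So (SP) holds with $\ell=2$. Apply Theorem \ref{thm:limit}(i) to $T=\mathrm{Id}_\R$.
\end{proof}

For even $n$ the fixed vector already attains the value $N^{3n/2}$, so the content of the corollary lies in odd $n$. Its case $N=2$ is the consequence of Schmidt's theorem quoted in the introduction.

\begin{example}
Every rotation of $\R^2$ commutes with the sign matrix $\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$ and hence satisfies (SP) with $\ell=2$. So all non-monomial matrices in $O(2)$ are admissible. So are all non-monomial orthogonal matrices with row sums $1$, with $\ell=1$.
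\end{example}

\begin{remark}[\textbf{Non-unitary factors}]
Propositions \ref{prop:cubic}, \ref{prop:universal} and \ref{prop:norm} only require $S$ to be a contraction. Hence the conclusion of Proposition \ref{prop:norm} holds for every transform between finite probability spaces which fixes $1$ and maps one real centred function to a real centred function with the same second moment and a different third moment.
\end{remark}

\section{Grothendieck ratios of Kronecker products}

The following facts are classical; (ii) is the multiplicativity of the quantum bias (\cite{CSUU2008}), and (iii) goes back to \cite{G1953}. We include the short proofs, for both fields.

\begin{lemma}\label{lem:classical}
Let $A$ and $B$ be matrices over $\F$.
\begin{enumerate}
\item $\Vert B\otimes T:l_\infty(E)\to l_1(F)\Vert\le\Gn B\,\Vert T\Vert_\Lt$ for each operator $T$ which factors through a Hilbert space.
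\item $\Gn{A\otimes B}=\Gn A\,\Gn B$. If $U\in\M_N(\F)$ is unitary, then $\Gn U=N$.
\item $\Gn A\le k_G^\F\,\Vert A\Vert_\Lt$. If $A$ is positive semidefinite, then $\Vert A\Vert_\Lt=\Vert A\Vert_{\infty,1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Factor $T$ through a Hilbert space $\mathcal H$ and use $\Vert B\otimes\mathrm{Id}_{\mathcal H}\Vert\le\Gn B$.

(ii) By (F3), $B\otimes\mathrm{Id}_{\mathcal H}:l_\infty(\mathcal H)\to l_1(\mathcal H)$ factors through $l_2(\mathcal H)$, with $\Lt$-norm at most $\Gn B$. So (i) gives ``$\le$''. The reverse inequality follows by taking Kronecker products of quantum correlation matrices. For unitary $U$, the Cauchy-Schwarz inequality gives $\Gn U\le N$, and the choice $v_j=e_j$ shows equality.

(iii) Let $A=C_1^\ast C_2$, where $C_1,C_2$ map $l_\infty$-spaces into a Hilbert space. Then
\[
\sum_{i,j}a_{ij}\langle v_j,u_i\rangle=\Big\langle\sum_jC_2e_j\otimes v_j,\sum_iC_1e_i\otimes u_i\Big\rangle .
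\]
By the definition of $k_G^\F$, we have $\Vert\sum_jC_2e_j\otimes v_j\Vert^2\le\Gn{C_2^\ast C_2}\le k_G^\F\Vert C_2\Vert^2$, and similarly for $C_1$. This proves the inequality. If $A=C^\ast C$, then $\Vert A\Vert_{\infty,1}\le\Vert A\Vert_\Lt\le\Vert C\Vert^2=\Vert A\Vert_{\infty,1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
(i) By Lemma \ref{lem:classical}(i) and (ii),
\begin{equation}\label{eq:lower}
K(A\otimes B)\ge\Gn A/\Vert A\Vert_\Lt\quad\text{for all }B\ne0 .
\end{equation}
On the other hand, $\Gn{A\otimes U^{\otimes n}}=N^n\Gn A$. Theorem \ref{thm:limit}(i), applied to $T=A:l_\infty^q\to l_1^p$, shows that $N^{-n}\Vert A\otimes U^{\otimes n}\Vert_{\infty,1}\to\Vert A\Vert_\Lt$. This proves both equalities. The inequality is Lemma \ref{lem:classical}(iii).

(ii) Assume that $\Gn A=1$, so that $K(A^{\otimes n})=1/\Vert A^{\otimes n}\Vert_{\infty,1}$. For $Q=(q_{ij})\in\mathcal Q_{p,q}(\F)$ and $k\ge0$ put
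\[
Q^{[k]}:=(q_{ij}|q_{ij}|^{2k})_{i,j}\in\mathcal Q_{p,q}(\F),\qquad\lambda_k(Q):=\sum_{i,j}a_{ij}\,q_{ij}|q_{ij}|^{2k}.
\]
Then $|\lambda_k(Q)|\le1$. Applying (F4) to $Q^{\otimes n}$, we obtain
\begin{equation}\label{eq:rounding}
\Vert A^{\otimes n}\Vert_{\infty,1}\ge\Big|\sum_{k\ge0}c_k\,\lambda_k(Q)^n\Big| .
\end{equation}
The set $\mathcal O:=\{Q\in\mathcal Q_{p,q}(\F):\lambda_0(Q)=1\}$ is non-empty, compact and convex. If $\F=\R$, $n$ is even and $Q\in\mathcal O$, then all terms in \eqref{eq:rounding} are non-negative, and the first one is $2/\pi$.

For general $n$ we have to avoid unimodular values $\lambda_k(Q)\ne1$. Fix $k\ge1$. We claim that either $\lambda_k=1$ on $\mathcal O$, or the closed set $\{Q\in\mathcal O:|\lambda_k(Q)|=1\}$ has empty interior in $\mathcal O$. Suppose that its interior is not empty. The function $\lambda_k$ is a polynomial on the real affine hull of $\mathcal O$. So $|\lambda_k|^2=1$ on the whole hull, and $\lambda_k$, being a bounded polynomial, is a constant $\omega\in\T_\F$ there. Consequently, $Q\mapsto\overline\omega\,Q^{[k]}$ maps $\mathcal O$ into itself. Let $Q_\infty\in\mathcal O$ be an accumulation point of an orbit of this map. All entries of $Q_\infty$ have modulus $0$ or $1$. Hence $Q_\infty^{[k]}=Q_\infty$ and $\omega=\lambda_0(Q_\infty)=1$, which proves the claim.

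By Baire's theorem there is $Q\in\mathcal O$ such that, for each $k$, either $\lambda_k(Q)=1$ or $|\lambda_k(Q)|<1$. By dominated convergence, the right side of \eqref{eq:rounding} then tends to a limit which is at least $c_0=1/k_G^\F$.

Finally, let $A$ be positive semidefinite. By \eqref{eq:lower} and Lemma \ref{lem:classical}(iii), $K(A\otimes B)\ge K(A)$ for all $B\ne0$. This includes $B=U^{\otimes n}$ and $B=A^{\otimes(n-1)}$. The supremum of $K(A)$ over these $A$ is $k_G^\F$, so the constants are best possible.
\end{proof}

\chapter{A summary scheme of the limit law}

\begin{center}
\setlength{\fboxsep}{12pt}
\fbox{\parbox{0.9\textwidth}{
Let $U\in\M_N(\F)$ be admissible.
\begin{description}
\item[(FLAT)] A power of $U$ maps a unimodular vector to a unimodular vector. After a change of phases it fixes the constant function $1$.
\item[(DRIFT)] Its powers reproduce an Airy or a Schr\"odinger multiplier on the circle, and hence $H_2$ (Theorem \ref{thm:reduction}).
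\item[(CODE)] The powers of $H_2$ attain every pair of distributions with equal second moments, up to unimodular factors (Chapter \ref{chp:walsh}).
\end{description}
Consequently, every matrix $A\ne0$ satisfies
\[
\frac{\Vert A\otimes U^{\otimes n}\Vert_{\infty,1}}{N^n}\longrightarrow\Vert A\Vert_\Lt,\qquad
K(A\otimes U^{\otimes n})\longrightarrow\frac{\Gn A}{\Vert A\Vert_\Lt}\le k_G^\F .
\]
}}
\end{center}

\chapter{Concluding remarks and open problems}

\section{Open problem 1: real orthogonal matrices without (SP)}

Over $\C$, step (FLAT) is provided by (F2). Over $\R$ we had to assume it, and we do not know whether Theorem \ref{thm:limit}(i) remains true without (SP). For an arbitrary $U\in O(N)$, Theorem \ref{thm:ratio}(ii) gives only $\liminf_nN^{-n}\Vert U^{\otimes n}\Vert_{\infty,1}\ge2/\pi$.
\begin{enumerate}
\item[(RP1)] Does $N^{-n}\Vert U^{\otimes n}\Vert_{\infty,1}\to1$ hold over $\R$ for every $U\in O(N)$?
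\end{enumerate}

\section{Open problem 2: rates and individual limits}

Our proof composes several limiting procedures and gives no useful rate of convergence. Moreover, Theorem \ref{thm:ratio}(ii) determines the worst case over all matrices, but not the behaviour of a given one.
\begin{enumerate}
\item[(RP2)] Estimate the speed of convergence in Theorem \ref{thm:limit} for operators of finite rank.
\item[(RP3)] Describe the accumulation points of the sequence $(K(A^{\otimes n}))_{n\in\N}$ in terms of $A$.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BS2022} \'A. Backhausz and B. Szegedy, \textit{Action convergence of operators and graphs}, Canad. J. Math. \textbf{74} (2022), 72--121.
\bibitem{B1975} W. Beckner, \textit{Inequalities in Fourier analysis}, Ann. of Math. \textbf{102} (1975), 159--182.
\bibitem{BK1996} M. V. Berry and S. Klein, \textit{Integer, fractional and fractal Talbot effects}, J. Modern Opt. \textbf{43} (1996), 2139--2164.
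\bibitem{BEP2004} P. Biran, M. Entov and L. Polterovich, \textit{Calabi quasimorphisms for the symplectic ball}, Commun. Contemp. Math. \textbf{6} (2004),793--802.
\bibitem{Ch2004} C.-H. Cho, \textit{Holomorphic discs, spin structures, and Floer cohomology of the Clifford torus}, Int. Math. Res. Not. (2004), 1803--1843.
\bibitem{CSUU2008} R. Cleve, W. Slofstra, F. Unger and S. Upadhyay, \textit{Perfect parallel repetition theorem for quantum XOR proof systems}, Comput. Complexity \textbf{17} (2008), 282--299.
\bibitem{G1953} A. Grothendieck, \textit{R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques}, Bol. Soc. Mat. S\~ao Paulo \textbf{8} (1953), 1--79.
\bibitem{H1987} U. Haagerup, \textit{A new upper bound for the complex Grothendieck constant}, Israel J. Math. \textbf{60} (1987), 199--224.
\bibitem{HJM2026a} S. Heilman, C. Jones and G. Malavolta, \textit{Sharper bounds for the complex Grothendieck constant}, arXiv:2609.25462.
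\bibitem{HJM2026b} S. Heilman, C. Jones and G. Malavolta, \textit{Primal/dual method for the Grothendieck constant}, arXiv:2610.10477.
\bibitem{Hi2001} A. Hinrichs, \textit{Hilbert space factorization and Fourier type of operators}, Studia Math. \textbf{145} (2001), 199--212.
\bibitem{IW2015} M. Idel and M. M. Wolf, \textit{Sinkhorn normal form for unitary matrices}, Linear Algebra Appl. \textbf{471} (2015), 76--84.
\bibitem{Kw1972} S. Kwapie\'n, \textit{Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients}, Studia Math. \textbf{44} (1972), 583--595.
\bibitem{LP1968} J. Lindenstrauss and A. Pe{\l}czy\'nski, \textit{Absolutely summing operators in $\mathcal L_p$-spaces and their applications}, Studia Math. \textbf{29} (1968), 275--326.
\bibitem{Oe2023} F. Oertel, \textit{Upper bounds for Grothendieck constants, quantum correlation matrices and CCP functions}, arXiv:2305.04428.
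\bibitem{Ol2010} P. J. Olver, \textit{Dispersive quantization}, Amer. Math. Monthly \textbf{117} (2010), 599--610.
\bibitem{Pe2026} B. Peng, \textit{Certified Fourier rounding for the real Grothendieck inequality}, arXiv:2610.24417.
\bibitem{PW1998} A. Pietsch and J. Wenzel, \textit{Orthonormal Systems and Banach Space Geometry}, Cambridge University Press, 1998.
\bibitem{P1986} G. Pisier, \textit{Factorization of Linear Operators and Geometry of Banach Spaces}, CBMS Regional Conference Series in Mathematics 60, Amer. Math. Soc., 1986.
\bibitem{P2012} G. Pisier, \textit{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc. \textbf{49} (2012), 237--323.
\bibitem{SLX2026} R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari and R. Meka, \textit{New lower and upper bounds for the Grothendieck constant}, arXiv:2608.11158.
\bibitem{S2019} K.-U. Schmidt, \textit{Asymptotically optimal Boolean functions}, J. Combin. Theory Ser. A \textbf{164} (2019), 50--59.
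\bibitem{S2019b} K.-U. Schmidt, \textit{Highly nonlinear functions over finite fields}, arXiv:1906.11678.
\bibitem{Sh2003} Y. Shi, \textit{Both Toffoli and controlled-NOT need little help to do universal quantum computing}, Quantum Inf. Comput. \textbf{3} (2003), 84--92.
\bibitem{V2009} C. Villani, \textit{Optimal Transport: Old and New}, Springer, 2009.
\end{thebibliography}
\end{document}
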